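# A SHORT PROOF OF COMPACTNESS AND DOMINATED CONVERGENCE FOR TRAJECTORY INTEGRALS OF CONVEX VALUED FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Suppose that $F$ assigns to each point of a compact interval $I$ a nonvoid, compact, convex subset of $E^n$, and that $F$ is measurable and integrably bounded. The indefinite integrals of the selections of $F$ form its trajectory integral $\mathscr S_I(F)$. Bridgland proved that this set is nonvoid, convex, compact in the uniform norm and weakly compact among the absolutely continuous functions, and that it obeys a dominated convergence theorem in the Hausdorff metric. We give a short proof of these results. It quotes no theorem on set valued functions, and its only infinite dimensional compactness principle is the weak compactness of bounded, closed, convex sets in Hilbert space. The same two lemmas yield Bridgland's theorem on the Huygens derivative, in which the compact values of $F$ need not be convex.**

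The main result of Bridgland's paper [6] carries Aumann's theory [5] over to trajectory integrals. It consists of a compactness theorem [6, Th. 3.1] and a dominated convergence theorem [6, Th. 3.2]. The original proof passes through a Lusin theorem, approximate continuity and a Lebesgue point theorem for set valued functions. It also uses selection lemmas of Filippov and Hermes and the theorems of Arzelà–Ascoli, Dunford–Pettis and Eberlein–Šmulian. The theory was developed further by Artstein [2] and, in Banach spaces, by Papageorgiou [14].

The shortest earlier proof known to us is the one assembled from the standard results in [3], [4], [7] and [10]. Selections, nearest point selections among them, come from the theorem of Kuratowski and Ryll-Nardzewski [11] and the calculus of measurable set valued functions. Relative weak compactness comes from the Dunford–Pettis theorem or, after division by the integrable bound, from Alaoglu's theorem in $L_\infty$ [3, Ch. 0, § 3]. Mazur's theorem gives weak closedness, and the Arzelà–Ascoli theorem gives uniform convergence.

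Two observations replace this apparatus. First, a function with Lipschitz constant 1 has the same minimizers on $F(t)$ as its sum with $2\operatorname{dist}(\cdot,F(t))$ has on all of $E^n$. Measurability of the minimizers can therefore be read off from two infima over the rational points, and no selection has to be built by successive approximation. Second, if $h\ge1$ is an integrable bound for $F$, the selections form a bounded, closed, convex subset of the *Hilbert* space $L_2(dt/h)$. Both compactness assertions then say only that a continuous image of this weakly compact set is compact.

Both devices have antecedents. Exact penalization by the distance function is Clarke's [8, Prop. 2.4.3], and the lemma we prove with it is a case of the measurable maximum theorem [1, Th. 18.19]. Weak compactness in $L_2$ is a classical tool for bounded controls [12], and our weight is a variant of the division by $h$ just mentioned. The comparison of two trajectory integrals through nearest points is Bridgland's own; compare also [10]. The contribution of this note is the economy of the resulting proof. The theorems are not new.

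The two observations are proved in §§ 1 and 2, and the main theorems follow in § 3. In § 4, which is not needed for them, we deduce the differentiation theorem [6, Th. 5.1]. No result of [6] is used.

## 1. Metric and topological preliminaries.

We normalize $I$ to be $[0,1]$ and use the following notation.

- $\Omega^n$, $\Gamma^n$: the nonvoid compact, and the nonvoid compact convex, subsets of euclidean space $E^n$.
- $Q^n$: the points of $E^n$ with rational coordinates.
- $\alpha(z,A)$: the distance from $z$ to $A$. We also put $\|A\|=\max\{\|a\| \mid a\in A\}$.
- $\mathscr C^n(I)$: the continuous functions $x:I\to E^n$, with norm $\langle x\rangle=\max_t\|x(t)\|$.
- $\mathscr{NAC}^n(I)$: the absolutely continuous functions with $x(0)=0$, with norm $\int_I\|\dot x\|\,dt$.
- $\rho$, $\sigma$: the Hausdorff metrics on the nonvoid compact subsets of $E^n$ and of $\mathscr C^n(I)$.
- $\mathscr T$: the integration operator, $(\mathscr Tu)(t)=\int_0^tu(\tau)\,d\tau$.

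For $A,B\in\Omega^n$ the triangle inequality gives $|\alpha(z,A)-\alpha(z,B)|\le\rho(A,B)$, with equality at some $z\in A\cup B$. By continuity in $z$,

$$\rho(A,B)=\sup_{q\in Q^n}|\alpha(q,A)-\alpha(q,B)|.\tag{1}$$

Besides elementary Lebesgue theory we use one textbook fact.

(W) *A bounded, closed, convex subset of a separable Hilbert space is weakly compact.*

Indeed, coordinates in an orthonormal basis identify a closed ball, in its weak topology, with a closed subset of a countable product of compact intervals. By the projection theorem a closed convex set is an intersection of closed half spaces, so it is weakly closed.

Given a summable $h:I\to[1,\infty)$, let $H$ be the Hilbert space of measurable functions $u:I\to E^n$, identified when equal a.e., for which

$$\|u\|_H^2=\int_I\frac{\|u(t)\|^2}{h(t)}\,dt<\infty .$$

It is separable, being isometric to the usual $L_2$ under $u\mapsto u/\sqrt h$. Let $U$ be the set of measurable $u$ with $\|u(t)\|\le h(t)$ a.e. This is a bounded subset of $H$, since $\|u\|_H^2\le\int_Ih\,dt$ on $U$.

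LEMMA 1.1. *Give $U$ the weak topology of $H$. Then $\mathscr T$ is continuous from $U$*

(i) *into $\mathscr{NAC}^n(I)$ with its weak topology;*

(ii) *into $\mathscr C^n(I)$ with its norm topology.*

*Proof.* By the Schwarz inequality, $\int_I\|u\|\,dt\le(\int_Ih\,dt)^{1/2}\|u\|_H$. Thus $\mathscr T:H\to\mathscr{NAC}^n(I)$ is a bounded linear map, and so is weakly continuous. This proves (i).

Given $\varepsilon>0$, choose $0=t_0<\dots<t_m=1$ so that $h$ has integral less than $\varepsilon$ over each $[t_j,t_{j+1}]$. For $u,v\in U$,

$$\langle\mathscr Tv-\mathscr Tu\rangle\le\max_j\Big\|\int_0^{t_j}(v-u)\,d\tau\Big\|+2\varepsilon .$$

The maximum involves finitely many bounded linear functionals of $v-u$, so it is less than $\varepsilon$ for all $v$ in a weak neighborhood of $u$. This proves (ii). ∎

## 2. Measurable functions with values in $\Omega^n$.

DEFINITION 2.1. A function $F:I\to\Omega^n$ is *measurable* if $\{t\mid F(t)\cap D\neq\emptyset\}$ is Lebesgue measurable whenever $D\subset E^n$ is open. It is *integrably bounded* if $\|F(t)\|\le h(t)$ on $I$ for some summable real function $h$. We always take $h\ge1$.

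For a function whose values are single points this is ordinary measurability. Now $F(t)$ meets the open ball of center $z$ and radius $r$ exactly when $\alpha(z,F(t))<r$, and every open set is a countable union of open balls. Hence

$$F\text{ is measurable}\iff\alpha(z,F(\cdot))\text{ is measurable for each }z\in E^n.\tag{2}$$

LEMMA 2.1. *Let $F:I\to\Omega^n$ be measurable. Let $f:I\times E^n\to E^1$ be measurable in $t$ and satisfy $|f(t,y)-f(t,z)|\le\|y-z\|$. Denote by $M(t)$ the set of minimizers of $f(t,\cdot)$ on $F(t)$. Then $M:I\to\Omega^n$ is measurable.*

*Proof.* The function $g(t,z)=f(t,z)+2\alpha(z,F(t))$ is measurable in $t$, continuous in $z$, and equal to $f(t,z)$ for $z\in F(t)$. If $z\notin F(t)$ and $y$ is a point of $F(t)$ nearest to $z$, then

$$g(t,y)=f(t,y)\le f(t,z)+\alpha(z,F(t))<g(t,z).$$

So $M(t)$ is the set of minimizers of $g(t,\cdot)$ on all of $E^n$. Consequently $M(t)$ meets a closed ball $B$ of positive radius if and only if

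$$\inf_{q\in B\cap Q^n}g(t,q)=\inf_{q\in Q^n}g(t,q).$$

Both sides are measurable in $t$, and every open set is a countable union of such balls. ∎

COROLLARY 2.1. *If $F:I\to\Gamma^n$ and $u:I\to E^n$ are measurable, then the point of $F(t)$ nearest to $u(t)$ is a measurable function of $t$.*

*Proof.* Take $f(t,z)=\|z-u(t)\|$. Since $F(t)$ is convex, $M(t)$ is a single point. ∎

## 3. Compactness and convergence of trajectory integrals.

For $F:I\to\Omega^n$ let $\mathscr F_I(F)$ consist of the summable $u$ with $u(t)\in F(t)$ a.e. The *trajectory integral* of $F$ is $\mathscr S_I(F)=\mathscr T\mathscr F_I(F)$. The next two theorems bear the same numbers in [6].

THEOREM 3.1. *Let $F:I\to\Gamma^n$ be measurable and integrably bounded. Then $\mathscr S_I(F)$ is nonvoid, convex, compact in $\mathscr C^n(I)$ and weakly compact in $\mathscr{NAC}^n(I)$.*

*Proof.* Form $H$ and $U$ from an integrable bound for $F$. The set $\mathscr F_I(F)\subset U$ is bounded and convex, and it is nonvoid by Corollary 2.1 with $u=0$. It is closed in $H$, because a sequence converging in $H$ has a subsequence converging a.e. and each $F(t)$ is closed. By (W) it is weakly compact. Its image under the linear map $\mathscr T$ is nonvoid and convex, and by Lemma 1.1 is compact in both senses. ∎

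THEOREM 3.2. *Let $F_k:I\to\Gamma^n$, $k=1,2,\dots$, be measurable functions with a common integrable bound $h$. Suppose that $F:I\to\Gamma^n$ and that $\rho(F_k(t),F(t))\to0$ for each $t\in I$. Then $\mathscr S_I(F_k)$ and $\mathscr S_I(F)$ are nonvoid, compact, convex subsets of $\mathscr C^n(I)$, and*

$$\sigma(\mathscr S_I(F_k),\mathscr S_I(F))\le\int_I\rho(F_k(t),F(t))\,dt\longrightarrow0 .\tag{3}$$

*Proof.* We have $\alpha(z,F(t))=\lim\alpha(z,F_k(t))$ and $\|F(t)\|=\lim\|F_k(t)\|\le h(t)$. So $F$ is measurable by (2), and Theorem 3.1 applies to $F$ and to each $F_k$. The integrand in (3) is measurable by (1) and is at most $2h$. The integral therefore tends to zero by Lebesgue's theorem.

Given $u\in\mathscr F_I(F_k)$, let $v(t)$ be the point of $F(t)$ nearest to $u(t)$. By Corollary 2.1, $v\in\mathscr F_I(F)$, and

$$\langle\mathscr Tu-\mathscr Tv\rangle\le\int_I\|u-v\|\,dt\le\int_I\rho(F_k(t),F(t))\,dt .$$

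The same holds with $F$ and $F_k$ interchanged, which proves (3). ∎

REMARK 3.1. The last display shows that (3) also holds for the Hausdorff distance defined by the norm of $\mathscr{NAC}^n(I)$.

## 4. Differentiation of trajectory integrals.

Let $A^*$ be the convex hull of $A\in\Omega^n$, and let $\nu(A,p)=\max\{p\cdot a\mid a\in A\}$. Clearly $\nu(A^*,p)=\nu(A,p)$, and $\nu(A+\eta B,p)=\nu(A,p)+\eta\,\nu(B,p)$ for $\eta\ge0$. If $A,B\in\Gamma^n$, separation in $E^n$ shows that $A$ lies within distance $r$ of $B$ exactly when $\nu(A,p)\le\nu(B,p)+r$ for all unit vectors $p$. This gives the classical formula

$$\rho(A,B)=\max_{\|p\|=1}|\nu(A,p)-\nu(B,p)|,\qquad A,B\in\Gamma^n.\tag{4}$$

DEFINITION 4.1. (Bridgland [6].) Let $\mathscr S\subset\mathscr C^n(I)$ be nonvoid and compact, and put $G(t)=\{x(t)\mid x\in\mathscr S\}$. A set $A\in\Gamma^n$ is the *Huygens derivative* of $\mathscr S$ at $t$ if both

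$$\eta^{-1}\rho\big(G(t+\eta),\,G(t)+\eta A\big)\quad\text{and}\quad\eta^{-1}\rho\big(G(t-\eta)+\eta A,\,G(t)\big)\tag{5}$$

tend to zero as $\eta\to0+$.

There is at most one such $A$, since $\nu(A,p)$ must be the derivative of $\nu(G(\cdot),p)$ at $t$.

The proof of the next lemma uses two familiar devices: lexicographic selection, as in Filippov [9] and Olech [13], and rapid switching between two controls.

LEMMA 4.1. *Let $F:I\to\Omega^n$ be measurable and integrably bounded, and let $\mathscr S$ be the closure of $\mathscr S_I(F)$ in $\mathscr C^n(I)$. Then $\mathscr S$ is nonvoid, compact and convex, and*

$$\nu(G(t),p)=\int_0^t\nu(F(\tau),p)\,d\tau,\qquad t\in I,\ \|p\|=1.\tag{6}$$

*Proof.* Apply Lemma 2.1 successively with $f=-p\cdot z,\ z_1,\dots,z_n$, each time to the set of minimizers just obtained. The last set is a single point $u_p(t)$. Thus $u_p\in\mathscr F_I(F)$ and $p\cdot u_p(t)=\nu(F(t),p)$. In particular $\mathscr S$ is nonvoid and the integrand in (6) is summable. The right side of (6) bounds $p\cdot x(t)$ for $x\in\mathscr S_I(F)$, hence for $x\in\mathscr S$, and it is attained at $x=\mathscr Tu_p$. This proves (6).

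Form $H$ and $U$ from an integrable bound for $F$. As in Theorem 3.1, $U$ is weakly compact. So $\mathscr TU$ is compact in $\mathscr C^n(I)$, and so is its closed subset $\mathscr S$.

Let $r_m$ equal $1$ and $-1$ alternately on the dyadic intervals of length $2^{-m}$. Then $\int_Ir_m\varphi\,dt\to0$ for dyadic step functions $\varphi$, and by density for all summable $\varphi$. If $u,v\in\mathscr F_I(F)$, the functions

$$w_m=\tfrac12(u+v)+\tfrac12r_m(u-v)\in\mathscr F_I(F)$$

therefore converge weakly in $H$ to $\frac12(u+v)\in U$. By Lemma 1.1 (ii), $\frac12(\mathscr Tu+\mathscr Tv)\in\mathscr S$. Passing to limits, we see that the closed set $\mathscr S$ contains the midpoint of any two of its points. Hence it is convex. ∎

THEOREM 4.1. *Let $F:I\to\Omega^n$ be measurable and integrably bounded. For almost every $t\in I$, the closure of $\mathscr S_I(F)$ in $\mathscr C^n(I)$ has Huygens derivative $F(t)^*$ at $t$.*

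*Proof.* Let $h$ be an integrable bound for $F$ and let $P$ be a countable dense subset of the unit sphere. At almost every $t\in(0,1)$, each of the functions $h$ and $\nu(F(\cdot),p)$, $p\in P$, is the derivative of its indefinite integral. Fix such a $t$, and for small $\eta\neq0$ put

$$\psi_\eta(p)=\eta^{-1}\int_t^{t+\eta}\nu(F(\tau),p)\,d\tau-\nu(F(t),p).$$

Then $\psi_\eta\to0$ on $P$ as $\eta\to0$. Since $\nu(F(\tau),\cdot)$ has Lipschitz constant $h(\tau)$, the function $\psi_\eta$ has Lipschitz constant $2h(t)+1$ once $|\eta|$ is small. Hence $\psi_\eta\to0$ uniformly on the unit sphere.

By Lemma 4.1 the values of $G$ lie in $\Gamma^n$. By (4) and (6), the two quantities in (5), with $A=F(t)^*$, equal $\max_{\|p\|=1}|\psi_\eta(p)|$ and $\max_{\|p\|=1}|\psi_{-\eta}(p)|$. Both tend to zero. ∎
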